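# One-sample estimation of Ising interactions with network-cohesive external fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ising model is a standard description of binary outcomes that influence each other through a network. Its interaction strength can be estimated from a single sample, but the best available upper and lower bounds differ by the metric entropy of the class of external fields. When every node has its own latent propensity, this gap is polynomial in the number of nodes. Here we determine the minimax rate when the field is only known to vary smoothly over a network. For every network, every interaction matrix with bounded row sums and every fixed range of temperatures, the rate equals the value of an explicit semidefinite program up to logarithmic factors, and it is attained in polynomial time. We also obtain rates that are sharp up to constants for bounded-degree networks and for Hölder fields on lattices.

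## 1 Introduction

People who are linked in a social network tend to behave alike. One explanation is contagion, in which the behavior of one person affects that of another. A second is latent homophily, in which linked people share unobserved traits. The two have different consequences for interventions and are hard to tell apart (Manski, 1993). Shalizi and Thomas (2011) showed that they are confounded in general, and proposed looking for bounds on the contagion effect. Our goal is to find how accurately contagion can be estimated from one snapshot of a network, given only a bound on how much the latent traits differ between neighbors.

For binary outcomes the usual framework is the Ising model, with a known interaction matrix $A$, an interaction strength $\beta$ representing contagion, and an external field $h$ representing individual propensities. Chatterjee (2007) and Bhattacharya and Mukherjee (2018) studied estimation of $\beta$ from one sample when there is no field, and Mukherjee et al. (2026) developed a local minimax theory on random graphs. An unknown constant field was treated by Ghosal and Mukherjee (2020), and a field linear in observed covariates by Daskalakis et al. (2019).

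The most general result is due to Kandiros et al. (2021, Theorem 6). For a class of fields with covering numbers $N(\epsilon)$, they bound the squared error of pseudo-likelihood by a multiple of
$$\mathcal C_2\,\inf_{\epsilon}\{\log n+\epsilon n+\log N(\epsilon)\},\qquad \mathcal C_2\le\|A\|_F^{-2},$$
and give a lower bound of order $\mathcal C_2$. This nearly settles low-dimensional classes, but leaves the rate open for nonparametric ones. For a Lipschitz field on a planar lattice with $n$ nodes, the resulting error bound is $n^{-1/6}$, while the lower bound is no larger than $n^{-1/2}$.

In this paper we resolve the question, up to logarithmic factors, for fields with network cohesion, meaning that the sum of squared differences across edges is bounded. The rate is governed by the largest multiple of $A$ that random cohesive fields can imitate. On a connected bounded-degree network with mean squared difference $\varepsilon^2$ across edges, it is exactly $n^{-1/2}+\varepsilon^2$. The lattice example therefore has rate $n^{-1/2}$. On $d$-regular expanders the second term becomes $\varepsilon^2\sqrt d$, so confounding gets worse as the network becomes denser.

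Section 2 sets up the model and the estimator. Section 3 states the error bounds and their consequences, and Section 4 discusses what remains open. All proofs are in the Appendix.

## 2 Ising model with network cohesion

### 2.1 Preliminaries

We write $\|Y\|$, $\|Y\|_F$ and $\|Y\|_*$ for the spectral, Frobenius and nuclear norms, $\langle U,Y\rangle=\operatorname{tr}(U^TY)$, and $\mathbf 1_i$ for the $i$th coordinate vector. For $0<\tau\le1$, let
$$\|Y\|_{(\tau)}=\max\{\langle U,Y\rangle:\ \|U\|_F\le1,\ \|U\|\le\tau\}.\tag{1}$$
This norm is unitarily invariant, does not increase on passing to a submatrix, and equals $\|Y\|_F$ when $\tau=1$.

If $\tau^2\operatorname{rank}Y>1$, let $Z$ be $Y$ with its singular values capped at the level $\zeta>0$ for which $\tau\|Z\|_F=\zeta$. Then $U=\tau Z/\zeta$ attains (1). Otherwise let $Z=0$. In both cases,
$$\|Y\|_{(\tau)}=\|Z\|_F+\tau\|Y-Z\|_*.\tag{2}$$

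The network $G$ is any simple undirected graph on $n\ge2$ nodes, with degrees $d_v$ and Laplacian $L$. Thus $h^TLh=\sum_{i\sim j}(h_i-h_j)^2$.

### 2.2 The model

We observe one vector $x\in\{-1,1\}^n$ drawn from
$$\mathbb P_{\beta,h}(x)\propto\exp\Big(\frac\beta2x^TAx+h^Tx\Big).$$
The matrix $A$ is known and symmetric, with zero diagonal and $\max_i\sum_j|A_{ij}|\le1$. Typically it is a scaled adjacency matrix of $G$, but it may be signed and unrelated to $G$. For known $b\ge1$ and $V>0$, we assume
$$|\beta|\le b,\qquad h\in\mathcal H=\{h:\ \|h\|_\infty\le b,\ h^TLh\le V\}.$$
The constant $b$ is arbitrary, so low temperatures are included. We study the minimax radius
$$\mathfrak r=\inf\Big\{r:\ \text{some }\hat\beta\text{ has }\sup_{|\beta|\le b,\,h\in\mathcal H}\mathbb P_{\beta,h}(|\hat\beta-\beta|>r)\le\tfrac14\Big\},$$
where estimators may be randomized.

### 2.3 Fitting the model

We proceed in two stages, first removing most of the field and then reading the interaction from second moments of what is left. If we condition on $x_i\ne x_j$, the orientation of this pair feels only the field $h_i-h_j$. Pairing nodes with similar fields therefore removes the field without estimating it. A design specifies how the pairs are drawn.

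**Definition 1 (Design).** Fix a constant $C_0\ge1$. A *unit* is a nonzero vector $e\in\{-1,0,1\}^n$ with at most $C_0$ nonzero entries, carrying a label 1 or 2. An *atom* consists of one unit, or of two units with disjoint supports. A *design* is a finite family of atoms $a$ with intensities $w_a>0$, such that the atoms covering any one node have total intensity at most $C_0$. Label $j$ has *level* $V_j\ge1$ if
$$\sum_a w_a\sum_{e\in a\text{ with label }j}(e^Th)^2\le C_0V_j\qquad\text{for all }h\in\mathcal H .$$
In a *second-order* design both labels have levels, and $\tau=(V_1V_2)^{-1/2}$. In a *first-order* design $V_1=1$, nothing is assumed about label 2, and $\tau=1$.

To draw from a design, propose each atom independently with probability $1-e^{-w_a}$. A proposed atom *survives* if it shares no node with another proposed atom. Let $M$ be the set of units in surviving atoms. Let $X_M=(e^TAf)$ be the matrix with a row for each $e\in M$ of label 1 and a column for each $f\in M$ of label 2. The *strength* of the design is
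$$\Gamma=\mathbb E\|X_M\|_{(\tau)}.$$

**Algorithm 1 (Two-stage test for the sign of $\beta-\gamma$).** Input: $x$, a design, a candidate $\gamma$ and a resolution $\ell$.

1. *Field removal.* Draw $M$. Independently for all $i<j$, place a bond on $\{i,j\}$ with probability $1-\exp(-\gamma A_{ij}x_ix_j-|\gamma A_{ij}|)$. Call $e\in M$ *free* if $x=\pm e$ on its support, no bond touches its support, and an independent fair coin shows heads. Let $\mathcal F=\mathcal F_1\cup\mathcal F_2$ be the free units, split by label. Write $x=x^\circ+\sum_{e\in\mathcal F}\sigma_ee$, where $x^\circ$ vanishes on their supports, and set
$$m_e=e^TA(x-\sigma_ee),\qquad X=X_{\mathcal F},\qquad \kappa=\max\{1,\ell\|X\|_{(\tau)}\}^{1/7}.$$

2. *Testing.* A subscript $j\in\{1,2\}$ restricts a vector to $\mathcal F_j$. For each label $j$ that has a level, compute
$$F_j^2=\sum_{e\in\mathcal F_j}\sum_{f\in\mathcal F\setminus\{e\}}(e^TAf)^2,\qquad N_j=\max\{\|m_j\|,F_j,1\},\qquad S_j=\sigma_j^Tm_j/N_j .$$
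If $|S_j|>2\kappa\sqrt{V_j}$ for some $j$, return the sign of the first such $S_j$. Otherwise return the sign of $T=\sigma_1^TU\sigma_2$, where $U$ attains (1) for $X$.

The bonds cancel the candidate interaction exactly, so the free spins have interaction strength $\beta-\gamma$. We turn the test into an estimator by successive refinement.

**Algorithm 2 (Estimation).** Set $\beta_0=0$ and $\ell_k=b2^{-k}$. For $k=1,\dots,\lceil\log_2n\rceil$, run Algorithm 1 with resolution $\ell_k$ at the eleven points $\beta_{k-1}+i\ell_k$, $|i|\le5$, using fresh auxiliary randomness each time. Let $\beta_k$ be the largest point that returns $+$, or the smallest point if none does. Output the last $\beta_k$, clipped to $[-b,b]$.

### 2.4 Design selection

Our designs are built from the Laplacian smoother and its residual operator,
$$H_t=(I+tL/V)^{-1},\qquad R_t=I-H_t,\qquad t\ge1.$$
The matrix $H_t$ is symmetric and entrywise nonnegative with unit row sums, and $R_t\preceq tL/V$. Hence, for $h\in\mathcal H$,
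$$\sum_{v,y}H_t(v,y)(h_v-h_y)^2=2h^TR_th\le2t,\qquad \sum_{y\ne v}H_t(v,y)\le\min\{1,td_v/V\}.\tag{3}$$

The basic design pairs $v$ with $y$ at intensity $H_s(v,y)$ under label 1, and at intensity $H_t(v,y)$ under label 2. Appendix A.3 adds two variants. Taking $s\le t$ in $\{2,4,\dots,2^{\lceil\log_2n\rceil}\}$ gives $O(\log^2n)$ *standard designs*, each with polynomially many atoms and an absolute constant $C_0$. We estimate the strength of each from $n^2$ simulated draws and use the strongest. This choice does not involve $x$.

### 2.5 Related work

Li et al. (2019) modeled individual effects through a Laplacian penalty. Li et al. (2020) removed a cohesive mean with the smoother $(I+\alpha L)^{-1}$ and estimated a Gaussian graphical model from second moments of the residuals. We use that smoother and that two-stage scheme. Their observations are independent across nodes, whereas dependence across nodes is our target.

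Conditioning on discordant pairs is the classical conditional likelihood device (Andersen, 1970), and the bonds are those of Edwards and Sokal (1988). Dagan et al. (2021) also condition on part of a single Ising sample. Lemma 3 is a discrete analogue of the Gaussian divergence inequality, close in spirit to the second moment bound of Chatterjee (2007). Our lower bound uses the Hubbard–Stratonovich transform and the Poincaré inequality of Eldan et al. (2022).

For linear models of peer effects, McFowland and Shalizi (2023) adjust for homophily by estimating latent positions from a random network, and Hayes and Levin (2024) give minimax lower bounds. Our network is fixed and arbitrary.

## 3 Theoretical properties

Throughout, $c$ and $C$ are positive constants that depend only on $b$ and $C_0$, unless stated otherwise.

### 3.1 The confounding modulus

A random field with small covariance $P$ acts on the spins like an added interaction $P$, and uses about $\operatorname{tr}(LP)$ of the cohesion budget. A diagonal change to the interaction has no effect, and a change of small Frobenius norm cannot be detected. The following definition combines these three ways of hiding an interaction.

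**Definition 2 (Confounding modulus).** Let $\omega$ be the largest $\delta\in[0,1]$ for which
$$\delta A=P-P'+Z+\Lambda,\tag{4}$$
where $\Lambda$ is diagonal, $\|Z\|_F\le1$, $0\preceq P,P'\preceq I$ and $\operatorname{tr}L(P+P')\le V$.

This is a semidefinite program. Since $\|A\|_F\le\sqrt n$, we always have $\omega\ge n^{-1/2}$. At the other extreme, let $G$ be a disjoint union of $(d+1)$-cliques and let $A$ be its adjacency matrix divided by $d$. Then $P=\delta(A+I/d)$ has $LP=0$, so $\omega\ge1/2$ however small $V$ is.

### 3.2 Error bounds

We first show that the strength of a design controls the error.

**Theorem 1 (Error bound for a design).** For any design of strength $\Gamma>0$, any $|\beta|\le b$, $h\in\mathcal H$ and $K>0$, the output of Algorithm 2 satisfies
$$\mathbb P_{\beta,h}(|\hat\beta-\beta|>K/\Gamma)\le CK^{-2/7}.$$
This also holds if $\mathcal H$ is replaced, here and in Definition 1, by any subset of $[-b,b]^n$.

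Next, if all standard designs are weak, then cohesive fields can imitate the interaction.

**Proposition 1.** The largest strength $\Gamma^*$ of a standard design satisfies $\Gamma^*+1\ge c/(\omega\log^2n)$.

Together with a lower bound, these give our main result.

**Theorem 2 (Minimax rate on every network).** For all $G$, $A$ and $V$,
$$\frac{c\,\omega}{\log n}\ \le\ \mathfrak r\ \le\ C\,\omega\log^2n,$$
where $c$ and $C$ depend only on $b$. The upper bound is attained in polynomial time by Algorithm 2 with the design of Section 2.4.

### 3.3 Special settings

In several cases the logarithmic factors can be removed. The first is a sparse network.

**Corollary 1 (Bounded degree).** Let $G$ be connected with degrees at most $d_0$, and let $A$ be its adjacency matrix divided by $d_0$. For $n>1+d_0^2$, with constants depending on $b$ and $d_0$,
$$\mathfrak r\asymp\min\{1,\ n^{-1/2}+V/n\}.$$

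Theorem 1 also applies to higher-order smoothness.

**Corollary 2 (Hölder fields on a lattice).** Let $G$ be the grid $\{1,\dots,n^{1/D}\}^D$, and let $A$ be its adjacency matrix divided by $2D$. Replace $\mathcal H$ by the fields $h_i=\phi(i/n^{1/D})$, where $\phi$ ranges over the unit Hölder ball of order $\alpha>0$ on $[0,1]^D$. For large $n$, with constants depending on $b$, $\alpha$ and $D$,
$$\mathfrak r\asymp n^{-1/2}+n^{-2\alpha/D}.$$

Thus $\beta$ is estimable at the parametric rate exactly when $\alpha\ge D/4$. The entropy bound of Section 1 gives $n^{-\alpha/(2\alpha+2D)}$ here. The rate in Corollary 2 coincides with that for a noise variance in regression on a grid (Cai et al., 2009).

Finally, we allow the degree to grow.

**Corollary 3 (Regular networks).** Let $G$ be $d$-regular with $1\le d\le n/3$, let $A$ be its adjacency matrix divided by $d$, and write $V=\varepsilon^2nd/2$. Then
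$$\mathfrak r\ge c\min\{1/\log n,\ \sqrt{d/n}+\varepsilon^2\sqrt d\}.$$
Suppose also that the eigenvalues of $A$ on the orthogonal complement of the constant vectors have absolute value at most $\min\{C_1/\sqrt d,1-c_1\}$. Then $\mathfrak r\le C(\sqrt{d/n}+\varepsilon^2\sqrt d)$, with $C$ depending on $b$, $c_1$ and $C_1$.

## 4 Discussion

We have characterized how well contagion can be separated from cohesive latent traits using one sample of an Ising model. The relevant quantity is the part of the interaction that cohesive fields can imitate, and it can be small even when the class of fields has large entropy.

For a general network our bounds differ by a factor $\log^3n$, and we do not know whether $\mathfrak r\asymp\omega$ always holds. We have not optimized the tail bound in Theorem 1 or the dependence on $b$. The estimator requires an upper bound $V$, which can be varied as a sensitivity parameter. Weighted networks and several interaction parameters are natural directions for further work.

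## Appendix A. Proofs

Algorithm 2 only uses candidates with $|\gamma|\le5b$. We assume this throughout and put $\Delta=\beta-\gamma$.

### A.1 The first stage

Let $\mathcal G$ be generated by $M$, the bonds, the coins, $\mathcal F$ and $x^\circ$. For free units put $g_e=e^Th$, $B_{ef}=e^TAf$ if $e\ne f$, and $B_{ee}=0$. The absolute row sums of $B$, its spectral norm and all $|m_e|$ are at most $C_0$. For a function $\phi$ of $\sigma$, let
$$\partial_e\phi=\tfrac12\big(\phi|_{\sigma_e=1}-\phi|_{\sigma_e=-1}\big).$$
In particular, $\partial_fm_e=B_{ef}$.

**Lemma 1.** Given $\mathcal G$, the spins $\sigma$ follow an Ising model with
$$\mathbb E[\sigma_e\mid\sigma_{-e},\mathcal G]=\mu_e:=\tanh\theta_e,\qquad\theta=g+\Delta m .$$

*Proof.* Changing $\sigma$ does not change $\mathcal F$. Each pair without a bond multiplies the probability of $x$ by a constant times $\exp(-\gamma A_{ij}x_ix_j)$. Pairs with a bond avoid the free units, so their factors do not involve $\sigma$. Hence the conditional law is proportional to $\exp(\Delta x^TAx/2+h^Tx)$. ∎

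**Lemma 2.** We have $\operatorname{Var}\|X_M\|_{(\tau)}\le C$ and $\mathbb P(\|X_{\mathcal F}\|_{(\tau)}<c\Gamma)\le C/\Gamma^2$.

*Proof.* Fix $M$ and $e\in M$. Condition on $x$ outside the support of $e$ and on the bonds not touching that support. Let $N$ be the number of bonds that do touch it, and let $\mathcal A$ be the event that $N=0$ and $x=e$ on the support. Then $\mathbb P(\mathcal A)\ge c$ and $\mathbb E2^N\le\exp(2|\gamma|C_0)$.

Given $x$ and all bonds, the probability of a given value of $\mathcal F\setminus\{e\}$ is a product with one factor for each other unit. Compared with its value on $\mathcal A$, each of the $N$ bonds changes at most one factor, from $1/2$ to $0$ or $1$. The product therefore grows by at most $2^N$. By Bayes' rule,
$$\mathbb P(e\in\mathcal F\mid M,\mathcal F\setminus\{e\})\ge p$$
for a constant $p>0$. Revealing units one at a time, we can couple $\mathcal F$ to contain a set $M'$ that keeps each unit of $M$ independently with probability $p$.

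Let $\phi=\|X_{M'}\|_{(\tau)}\le\|X_{\mathcal F}\|_{(\tau)}$. Padded with zeros, $X_{M'}$ has conditional mean $p^2X_M$. Jensen's inequality gives $\mathbb E\phi\ge p^2\Gamma$. It remains to show that $\operatorname{Var}\phi\le C$ for every $p\in(0,1]$.

The variable $\phi$ is a function of independent inputs, one for each atom, recording its proposal and the thinning of its units. Let $U$ attain (1) for $X_{M'}$, and let $u_e$ be the norm of the row or column of $U$ indexed by $e$. Then $\sum_eu_e^2\le2$. Deleting a set $S$ of units lowers $\phi$ by at most $C_0\sum_{e\in S}u_e$, and adding units cannot lower it.

Resampling one input deletes at most $4C_0$ units. A given unit is deleted only if its own atom is resampled, or if an atom meeting that atom is newly proposed. Summed over all inputs, these events have probability at most $1+2C_0^2$. Writing $\phi^{(a)}$ for the value after resampling $a$, the Efron–Stein inequality gives
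$$\operatorname{Var}\phi\le\sum_a\mathbb E(\phi-\phi^{(a)})_+^2\le C\,\mathbb E\sum_eu_e^2\le C.\qquad∎$$

### A.2 The second stage

Work conditionally on $\mathcal G$ and put $r=\sigma-\mu$. For a function $v:\{-1,1\}^{\mathcal F}\to\mathbb R^{\mathcal F}$, define
$$\operatorname{div}v=v^Tr-\sum_e(1-\sigma_e\mu_e)\,\partial_ev_e.\tag{5}$$
Its value at $\sigma$ depends only on $v$ at $\sigma$ and at the neighbors of $\sigma$ in the cube. Vectors indexed by $\mathcal F_j$ are extended by zero. The next bound holds at all temperatures.

**Lemma 3.** $\mathbb E(\operatorname{div}v)^2\le C\,\mathbb E\big(\|v\|^2+\sum_f\|\partial_fv\|^2\big)$.

*Proof.* Let $u_e=v_e-\sigma_e\partial_ev_e$, the average of $v_e$ over the two values of $\sigma_e$. Then $\operatorname{div}v=\sum_eu_er_e$. Put $\nu_e=1-\mu_e^2$, and let $\phi^{(e)}$ denote $\phi$ evaluated with $\sigma_e$ flipped. We use the identities
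$$\mathbb E[r_e\phi]=\mathbb E[\nu_e\partial_e\phi],\qquad \partial_e(\phi\psi)=\psi\,\partial_e\phi+\phi^{(e)}\partial_e\psi .$$
For $e\ne f$, applying them in $e$ and then in $f$ gives
$$\mathbb E[u_er_eu_fr_f]=\mathbb E[u_e\nu_eu_f^{(e)}\partial_er_f]+\mathbb E[\nu_fu_e^{(f)}(\partial_f\nu_e)\partial_eu_f]+\mathbb E[\nu_e\nu_f(\partial_fu_e)\partial_eu_f].$$
Since $|\theta_e|\le C$, flipping one spin changes probabilities by a bounded factor. Also $|\partial_er_f|$ and $|\partial_f\nu_e|$ are at most $C|B_{ef}|$. The first two terms are therefore at most $C|B_{ef}|\,\mathbb E(v_e^2+v_f^2)$, and the third is at most $C\,\mathbb E[(\partial_fv_e)^2+(\partial_ev_f)^2]$. Sum over $e\ne f$ and add the diagonal terms $\mathbb Eu_e^2r_e^2\le C\,\mathbb Ev_e^2$. ∎

In particular, $\mathbb E\|Yr\|^2\le C\|Y\|_F^2$ for any fixed matrix $Y$.

**Lemma 4.** If $|\Delta|\ge\ell$, Algorithm 1 returns the sign of $\Delta$ with probability at least $1-C(\ell\Gamma)^{-2/7}$.

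*Proof.* We may assume that $\kappa_0=(c\ell\Gamma)^{1/7}$ exceeds a large constant, where $c$ is from Lemma 2. Note that $\ell\le6b$. By Lemma 2 and Markov's inequality, outside an event of probability $C/\kappa_0^2$ we have $\kappa\ge\kappa_0$, and $\|g_j\|\le\kappa\sqrt{V_j}$ for each label with a level. Fix such a value of $\mathcal G$. Then
$$|\Delta|\,\|X\|_{(\tau)}\ge\kappa^7.\tag{6}$$
Call an event *likely* if its conditional probability is at least $1-C/\kappa^2$. It suffices to show that a correct answer is likely.

For a label $j$ with a level, let $Y$ consist of the rows of $B$ in $\mathcal F_j$, with columns $Y_f$. Thus $\partial_fm_j=Y_f$ and $\|Y\|_F=F_j$. Put $\bar F=\max\{F_j,1\}$.

*Step 1: the statistic $S_j$.* The vector $v=m_j/N_j$ is the projection of $m_j/\bar F$ on the unit ball. Hence $\|v\|\le1$ and $\sum_f\|\partial_fv\|^2\le1$. Since $m_e$ does not depend on $\sigma_e$,
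$$\sum_e|\partial_ev_e|\le\sum_{e\in\mathcal F_j}\frac{|m_e|\,\|Y_e\|}{N_j\bar F}\le1 .$$
By Lemma 3 and (5), $|v^Tr|\le\kappa$ is likely. Write
$$S_j=v^Tr+v^T\tanh g+v^T(\mu-\tanh g).$$
The derivative of $\tanh$ is bounded below on bounded sets, so on this event
$$\operatorname{sign}(\Delta)\,S_j\ge c|\Delta|\,\|m_j\|^2/N_j-2\kappa\sqrt{V_j}.\tag{7}$$
In particular, if $|S_j|$ exceeds its threshold, then $S_j$ has the correct sign.

*Step 2: the size of $m_j$.* Let $\tilde m$ be the projection of $m_j$ on the ball of radius $\bar F+2C_0$, and now take $v=Y^T\tilde m$. Lemma 3 gives $\mathbb E(\operatorname{div}v)^2\le C\bar F^2$. So it is likely that $|\operatorname{div}v|\le\kappa\bar F$ and $\|Yr\|\le\kappa\bar F$.

If $\|m_j\|\le\bar F$, the projection is inactive at $\sigma$ and its neighbors, and
$$\operatorname{div}v=m_j^TYr-\sum_f(1-\sigma_f\mu_f)\|Y_f\|^2 .$$
As $1-\sigma_f\mu_f\ge c$, we get $cF_j^2\le\kappa\bar F(1+\|m_j\|)$. In all cases, therefore, $N_j\le C\kappa(1+\|m_j\|)$. Combining this with (7), if $|S_j|$ does not exceed its threshold, then
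$$|\Delta|N_j\le C\kappa^2|\Delta|(1+\|m_j\|^2)/N_j\le C\kappa^3\sqrt{V_j}.\tag{8}$$
For a first-order design, $N_1\ge\|X\|_F=\|X\|_{(1)}$, so (8) contradicts (6). This proves the lemma for such designs.

*Step 3: the statistic $T$.* Consider a second-order design. Let $\Omega$ be the event that the likely events above hold and neither threshold is exceeded. We may assume it is nonempty.

Take $\rho_j=C\kappa^3\sqrt{V_j}$ with $C$ large. By (8), $|\Delta|F_j\le\rho_j$, an inequality that does not involve $\sigma$. Moreover, $\|\theta_j\|\le\rho_j$ at every point of $\Omega$ and at its neighbors. We also have
$$\tau\rho_j\le C\kappa^3,\qquad\tau\rho_1\rho_2\le C\kappa^6,\qquad\|\Delta X\|_F\le\min\{\rho_1,\rho_2\}.$$
Let $\tilde\mu_j$ be the projection of $\mu_j$ on the ball of radius $\rho_j$. Everywhere on the cube,
$$\sum_f\|\partial_f\tilde\mu_j\|^2\le\sum_f\|\partial_f\mu_j\|^2\le\Delta^2F_j^2\le\rho_j^2 .$$

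Define $v=U^T(r_1+\tilde\mu_1)$ on $\mathcal F_2$ and $v'=U\tilde\mu_2$ on $\mathcal F_1$. We apply Lemma 3 to each. The contributions of $\mathbb E\|U^Tr_1\|^2$ and $\sum_f\|U^T\partial_f\sigma_1\|^2$ are at most $C\|U\|_F^2$, and all others are at most $C\tau^2(\rho_1^2+\rho_2^2)$. Both divergences thus have second moment at most $C\kappa^6$, so it is likely that both are at most $\kappa^4$ in absolute value.

On $\Omega$ the projections are inactive. Hence $T=\sigma_1^TUr_2+r_1^TU\mu_2+\mu_1^TU\mu_2$ can be written as
$$T=\operatorname{div}v+\operatorname{div}v'+\mu_1^TU\mu_2+\sum_{e\in\mathcal F_1,f\in\mathcal F_2}U_{ef}(1-\sigma_e\mu_e)\,\partial_e\mu_f .$$
The third term is at most $\tau\rho_1\rho_2$ in absolute value. By the mean value theorem and $\tanh^2u\le|u|$,
$$|(1-\sigma_e\mu_e)\partial_e\mu_f-\Delta X_{ef}|\le|\Delta X_{ef}|\,\big(|\theta_e|+|\theta_f|+2|\Delta X_{ef}|\big).$$
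Every row and column of $U$ has norm at most $\tau$. By Cauchy–Schwarz, the last sum in $T$ differs from $\Delta\langle U,X\rangle$ by at most
$$\tau\|\Delta X\|_F\big(\|\theta_1\|+\|\theta_2\|+2\|\Delta X\|_F\big)\le4\tau\rho_1\rho_2 .$$
Thus $|T-\Delta\|X\|_{(\tau)}|\le C\kappa^6$, and $T$ has the correct sign by (6). ∎

**Proof of Theorem 1.** Imagine that the tests have been run in advance at every point of $\ell_k\mathbb Z\cap[-5b,5b]$. Call round $k$ good if all tests with $\ell_k\le|\gamma-\beta|\le9\ell_k$ are correct. There are at most 19 such points, so by Lemma 4 round $k$ is bad with probability at most $C(\ell_k\Gamma)^{-2/7}$.

Suppose $|\beta_{k-1}-\beta|\le2\ell_{k-1}=4\ell_k$ and round $k$ is good. All tested points are within $9\ell_k$ of $\beta$. The largest grid point not exceeding $\beta-\ell_k$ is tested and returns $+$, while no tested point at or above $\beta+\ell_k$ does. Hence $|\beta_k-\beta|\le2\ell_k$. Later rounds move the estimate by at most $5\ell_k$ in total. Summing a geometric series gives
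$$\mathbb P(|\hat\beta-\beta|>7\ell_k)\le C(\ell_k\Gamma)^{-2/7},\qquad 0\le k\le\lceil\log_2n\rceil .$$
We may assume that $K$ exceeds a large constant and that $K/\Gamma<2b$. Since $\Gamma\le C_0\sqrt n$, some $k$ in this range has $K/(14\Gamma)\le\ell_k\le K/(7\Gamma)$. This proves the bound. The class $\mathcal H$ entered only through $\|h\|_\infty\le b$ and the levels. ∎

### A.3 The standard designs

Designs only use disjoint pairs of nodes, whereas $R_sAR_t$ also involves overlapping pairs. We reroute overlapping pairs through reference nodes.

**Lemma 5.** For each node $v$ in a component of size at least three, there is a random pair of distinct nodes $p_v,q_v\ne v$ such that, for all nodes $z$ and all $h$,
$$\sum_v\mathbb P(z\in\{p_v,q_v\})\le C,\qquad\sum_vd_v\,\mathbb E\big[(h_v-h_{p_v})^2+(h_v-h_{q_v})^2\big]\le C\,h^TLh,$$
where $C$ is absolute.

*Proof.* For each $u$, list its neighbors $v_1,v_2,\dots$ by nondecreasing degree and put $v_0=u$. Set $N(v_1,u)=\{u\}$ and $N(v_i,u)=\{v_{i-1},v_{i-2}\}$ for $i\ge2$.

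If $d_v\ge2$, draw two distinct neighbors $u,u'$ uniformly and take two elements of $N(v,u)\cup N(v,u')$. If $v$ is a leaf that is not first in the list of its neighbor $u$, take $N(v,u)$. In both cases $N(v,u)$ is used with probability at most $2/d_v$.

If $z\in N(v,u)$, there are two possibilities. Either $z=u$ and $v$ is one of its first two neighbors, or $z\sim u$ and $v$ is one of the two successors of $z$ in the list of $u$. In the latter case $d_v\ge d_z$. Each possibility contributes at most 4 to the first sum. For the second sum, use
$$(h_v-h_z)^2\le2(h_v-h_u)^2+2(h_u-h_z)^2,$$
and note that each edge appears a bounded number of times.

It remains to treat a leaf $v$ that is first in the list of its neighbor $u$. Here $d_u\ge2$. Take $u$ and one of $p_u,q_u$ other than $v$. Each $u$ has at most one such leaf, so both bounds persist with larger constants. ∎

Let $\hat A$ agree with $A$ off the diagonal, and set
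$$\hat A_{vv}=\mathbb E(A_{vp_v}+A_{vq_v}-A_{p_vq_v}).$$
On a two-node component $\{v,y\}$ put $\hat A_{vv}=\hat A_{yy}=A_{vy}$ instead, and at an isolated node put $\hat A_{vv}=0$. Then $\|\hat A\|\le4$. Write
$$[i,y\,|\,j,z]=(\mathbf 1_i-\mathbf 1_y)^T\hat A(\mathbf 1_j-\mathbf 1_z).$$
Call this bracket *disjoint* if $\{i,y\}\cap\{j,z\}=\emptyset$. A disjoint bracket does not involve the diagonal of $\hat A$. By construction, $\mathbb E[v,p_v\,|\,v,q_v]=0$. In the designs below, atoms containing a zero vector are omitted.

**Lemma 6.** (a) For all real $1\le s\le t$ there are two second-order designs with levels $(s,t)$ whose larger strength $\Gamma$ satisfies $\|R_s\hat AR_t\|_{(\tau)}\le C(\Gamma+1)$, where $\tau=(st)^{-1/2}$.

(b) There is a first-order design whose strength satisfies $\operatorname{tr}(\hat AR_1\hat A)\le C(\Gamma+1)^2$.

The standard designs are the one in (b) and those in (a) for the dyadic $s,t$ of Section 2.4.

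*Proof of (a).* Let $W$ attain (1) for $R_s\hat AR_t$. Then
$$\|R_s\hat AR_t\|_{(\tau)}=\sum_{i\ne y}\sum_{j\ne z}H_s(i,y)H_t(j,z)\,W_{ij}\,[i,y\,|\,j,z].\tag{9}$$

*Disjoint terms.* The first design has single-unit atoms: $\mathbf 1_i-\mathbf 1_y$ with label 1 and intensity $H_s(i,y)$, and $\mathbf 1_j-\mathbf 1_z$ with label 2 and intensity $H_t(j,z)$. Each node carries intensity at most 4, and the levels are $(s,t)$ by (3).

Let $\lambda_e\le8$ be the total intensity of atoms meeting $e$, including $e$ itself. Let $\lambda_{ef}$ be the total intensity of atoms meeting both $e$ and $f$. For disjoint $e,f$,
$$\mathbb P(e,f\in M)=\frac{w_ew_f\exp(\lambda_{ef})}{c_ec_f},\qquad c_e=\frac{w_e\exp(\lambda_e)}{\exp(w_e)-1}\le\exp(8).$$
For $e=\mathbf 1_i-\mathbf 1_y$ and $f=\mathbf 1_j-\mathbf 1_z$ in $M$, with labels 1 and 2, put
$$U_{ef}=c_ec_f\exp(-\lambda_{ef})W_{ij}.$$
Then $\mathbb E\langle U,X_M\rangle$ is exactly the sum of the disjoint terms in (9).

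The entries $W_{ij}$ used here form a submatrix of $W$, so $\|U\|_F\le C$. The matrix with entries $(1-\exp(-\lambda_{ef}))W_{ij}$ has absolute row and column sums at most $8\tau$, because an atom meeting $e$ meets at most one other unit of $M$. Hence $\|U\|\le C\tau$, and the disjoint terms sum to at most $C\Gamma$.

*Overlapping terms.* By symmetry of the smoothers, these sum to at most
$$\sum_v\sum_{y,z\ne v}\pi_{vyz}\,u_{vyz}\,\big|[v,y\,|\,v,z]\big|,\tag{10}$$
where
$$\pi_{vyz}=H_s(v,y)H_t(v,z),\qquad u_{vyz}=|W_{vv}|+|W_{vz}|+|W_{yv}|+|W_{yz}|.$$
We have $u_{vyz}\le4\tau$. Since $H_s$, $H_t$ and $H_sH_t$ are stochastic, also $\sum\pi_{vyz}u_{vyz}^2\le16$. Components with one or two nodes contribute zero.

If $y\ne z$, name the references of $v$ as $p,q$ in such a way that $p\ne z$. Bilinearity and $\mathbb E[v,p\,|\,v,q]=0$ give
$$[v,y\,|\,v,z]=\mathbb E\big([p,y\,|\,v,z]+[v,p\,|\,q,z]\big),\tag{11}$$
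and both brackets on the right are disjoint. If $y=z$, draw a reference $o\ne y$ of $v$ and use
$$[v,y\,|\,v,y]=[v,y\,|\,v,o]+[y,v\,|\,y,o].$$
Then apply (11) to each term, with fresh references of $v$ and of $y$.

In every case, $[v,y\,|\,v,z]$ is the expectation of a sum of at most four disjoint brackets. The first pair in each bracket uses only $v$, $y$ and their references. The second pair may also use $z$.

The second design has one atom for each triple $(v,y,z)$, each outcome of the references and each resulting bracket. Its units are the two difference vectors of the bracket, labeled 1 and 2. Its intensity is $\pi_{vyz}$ times the probability of the outcome.

We check Definition 1. By (3), the total $\pi$-weight of triples with a given node $k$ in position $v$, or in position $y$, is at most $\min\{1,sd_k/V\}$. In position $z$ it is at most 1. With Lemma 5, this bounds the intensity at every node by an absolute constant.

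For the levels, the $\pi$-weighted sums of $(h_v-h_y)^2$ and $(h_v-h_z)^2$ are at most $2s$ and $2t$. The weighted sum of squared differences between $v$ or $y$ and their references is at most $C(s/V)h^TLh\le Cs$. By the triangle inequality, the levels are $(s,t)$.

For each surviving atom $\{e,f\}$ put $U_{ef}=u_{vyz}\operatorname{sign}(e^TAf)$, and set all other entries of $U$ to zero. Then $\|U\|\le4\tau$ and $\mathbb E\|U\|_F^2\le64$. An atom $a$ survives with probability at least $cw_a$. So (10) is at most
$$C\,\mathbb E\langle U,X_M\rangle\le C\,\mathbb E\big[(4+\|U\|_F)\|X_M\|_{(\tau)}\big]\le C(\Gamma+1),$$
by Cauchy–Schwarz and Lemma 2.

*Proof of (b).* Let $\chi(v,y)=\sum_{k\notin\{v,y\}}(A_{kv}-A_{ky})^2$. Then
$$\operatorname{tr}(\hat AR_1\hat A)=\sum_{v\ne y}H_1(v,y)\big\{\tfrac12\chi(v,y)+(\hat A_{vv}-A_{vy})^2\big\}.$$
The last square vanishes on two-node components, and there we omit all terms involving references. Elsewhere,
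$$\hat A_{vv}-A_{vy}=\mathbb E\big[(A_{vp_v}-A_{vy})+(A_{q_vv}-A_{q_vp_v})\big],$$
so its square is at most $2\,\mathbb E[\chi(p_v,y)+\chi(v,p_v)]$.

Take single-unit atoms $\mathbf 1_v-\mathbf 1_y$, $\mathbf 1_{p_v}-\mathbf 1_y$ and $\mathbf 1_v-\mathbf 1_{p_v}$ with label 1, each with intensity $H_1(v,y)$ times the probability of the reference outcome. Add the atoms $\mathbf 1_k$ with label 2 and intensity 1. The check in (a), with $s=1$, shows that this is a first-order design.

Two disjoint atoms $a,a'$ both survive with probability at least $cw_aw_{a'}$. Therefore
$$\operatorname{tr}(\hat AR_1\hat A)\le C\,\mathbb E\|X_M\|_F^2\le C(\Gamma+1)^2$$
by Lemma 2. ∎

**Proof of Proposition 1.** Put $Q=L/V$ and $J=\lceil\log_2n\rceil$. Let $\bar\Gamma=C(\Gamma^*+1)\ge1$, with $C$ large enough that the bounds in Lemma 6 are at most $\bar\Gamma$ and $\bar\Gamma^2$. Let $\Pi_0$, $\Pi_k$ for $1\le k\le J$, and $\Pi_\infty$ be the spectral projections of $Q$ on $[1,\infty)$, $[2^{-k},2^{1-k})$ and $[0,2^{-J})$. Since $R_1\succeq2^{-k-1}\Pi_k$, Lemma 6(b) gives
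$$2^{-k}\|\Pi_k\hat A\|_F^2\le2\bar\Gamma^2,\qquad0\le k\le J.\tag{12}$$
The blocks of $\hat A$ involving $\Pi_0$ thus have total Frobenius norm at most $C\bar\Gamma$. We assign them to the term $Z$ of (4).

Next consider $Y=\Pi_k\hat A\Pi_l$ for $1\le k\le l\le J$, and let $\tau=2^{-(k+l)/2}$. The eigenvalues of $R_{2^k}$ on the range of $\Pi_k$ are at least $1/2$. Lemma 6(a) therefore gives $\|Y\|_{(\tau)}\le4\bar\Gamma$. By (2),
$$Y=Z_{kl}+\sum_i\xi_iu_iv_i^T,\qquad\|Z_{kl}\|_F+\tau\sum_i\xi_i\le4\bar\Gamma .$$
Here $(u_i)$ and $(v_i)$ are orthonormal families in the ranges of $\Pi_k$ and $\Pi_l$, with $0<\xi_i\le4$ and $\sum_i\xi_i^2\le\|Y\|_F^2$. Set
$$\psi_i^2=\min\{2^{(l-k)/2}\xi_i,\bar\Gamma\},\qquad\phi_i=\xi_i/\psi_i,\qquad P_\pm=\tfrac12\sum_i(\phi_iu_i\pm\psi_iv_i)(\phi_iu_i\pm\psi_iv_i)^T .$$
Then
$$P_+-P_-=\sum_i\xi_i(u_iv_i^T+v_iu_i^T),\qquad P_++P_-=\sum_i(\phi_i^2u_iu_i^T+\psi_i^2v_iv_i^T).$$
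Since $\phi_i^2=\max\{2^{(k-l)/2}\xi_i,\xi_i^2/\bar\Gamma\}\le16$, we have $\|P_\pm\|\le C\bar\Gamma$. By (12),
$$\operatorname{tr}Q(P_++P_-)\le4\tau\sum_i\xi_i+2^{1-k}\sum_i\xi_i^2/\bar\Gamma\le C\bar\Gamma .$$

For $l=\infty$ and any $k\ge1$, use the same construction with $Z_{kl}=0$ and $\psi_i^2=\bar\Gamma$. There are at most $n$ terms, and $Q\preceq I/n$ on the range of $\Pi_\infty$. The $v_i$ thus contribute at most $\bar\Gamma$ to the trace. The $u_i$ contribute at most $C\bar\Gamma$ by (12) if $k\le J$, and at most 16 if $k=\infty$.

Sum over the $O(J^2)$ blocks, with weight $1/2$ when $k=l$. This gives $\hat A=P-P'+Z$ with $P,P'\succeq0$, where $\|P\|$, $\|P'\|$, $\operatorname{tr}Q(P+P')$ and $\|Z\|_F$ are all at most $CJ^2\bar\Gamma$. Since $\hat A-A$ is diagonal, dividing by $CJ^2\bar\Gamma$ yields $\omega\ge1/(CJ^2\bar\Gamma)$. ∎

### A.4 The lower bound

We use Theorem 1 of Eldan et al. (2022). If $0\preceq J\prec I$, then under the law proportional to $\exp(x^TJx/2+h^Tx)$, for any $h$ and any function $\phi$,
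$$(1-\|J\|)\operatorname{Var}\phi\le\sum_i\mathbb E\operatorname{Var}(\phi\mid x_{-i}).$$
Adding $I/4$ to $J$ does not change the law. So for every symmetric $J$ with $\|J\|\le1/4$, and every field,
$$\operatorname{Var}\phi\le2\sum_i\mathbb E(\partial_i\phi)^2.\tag{13}$$

**Lemma 7.** Let $\eta=1/(4\log(40n))$. Suppose (4) holds with $\Lambda$ diagonal, $0<\delta\le\eta$, $0\preceq P,P'\preceq\eta I$, $\operatorname{tr}L(P+P')\le V/40$ and $\|Z\|_F\le1/10$. Then $\mathfrak r\ge\delta/2$.

*Proof.* Let $\mathbb Q_J$ be the zero-field law with interaction $J$, where $\|J\|\le1/4$. It has mean zero. By (13), the covariance matrix is at most $2I$ under every exponential tilt of $\mathbb Q_J$, so $\mathbb E\exp(u^Tx)\le\exp(\|u\|^2)$.

Let $(\beta,\Sigma)$ be either $(0,P)$ or $(\delta,P')$. Draw $x\sim\mathbb Q_{\beta A+\Sigma}$ and an independent $\xi\sim N(0,I)$, and put
$$y=\Sigma^{1/2}x+\xi,\qquad h=\Sigma^{1/2}y.$$
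Completing the square shows that $x$ given $y$ has law $\mathbb P_{\beta,h}$. This defines a prior on $h$ whose mixture is exactly $\mathbb Q_{\beta A+\Sigma}$.

Under this prior, $\mathbb Eh^TLh\le(1+2\eta)\operatorname{tr}(L\Sigma)\le V/20$. Also $\mathbb E\exp(uh_i)\le\exp(\eta u^2)$ for real $u$, so
$$\mathbb P(\|h\|_\infty>1)\le2n\exp(-1/(4\eta))=1/20.$$
Each prior therefore gives $\mathcal H$ probability at least $9/10$.

The two mixtures are $\mathbb Q_P$ and $\mathbb Q_{\delta A+P'}$, whose interactions differ by $Z+\Lambda$. Along the segment between them, (13) and the covariance bound give $\operatorname{Var}(x^TZx/2)\le4\|Z\|_F^2$. Their Kullback–Leibler divergence is thus at most $2\|Z\|_F^2$. By Pinsker's inequality, their total variation distance is at most $1/10$, so the two error probabilities of any test sum to at least $9/10$.

If $\mathfrak r<\delta/2$, thresholding a suitable estimator at $\delta/2$ would make this sum at most $2(1/4+1/10)=7/10$, a contradiction. ∎

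**Proof of Theorem 2.** For the lower bound, multiply an optimal decomposition (4) by $\min\{\eta,1/40\}$ and apply Lemma 7.

For the upper bound, suppose first that $\Gamma^*$ is at most a large constant. Then $\omega\log^2n\ge c$ by Proposition 1, and $|\hat\beta-\beta|\le2b$ suffices. Otherwise, Lemma 2 and Chebyshev's inequality show that the selected design has strength at least $\Gamma^*/2$, except with probability $C\log^2n/(n\Gamma^*)^2\le1/8$. Now apply Theorem 1 with a large constant $K$, followed by Proposition 1. Every step consists of sampling from polynomially many atoms, matrix arithmetic or a singular value decomposition. ∎

### A.5 The corollaries

**Proof of Corollary 1.** Since $n>1+d_0^2$, every node starts a shortest path $v_0v_1v_2v_3$. A greedy choice gives $cn$ node-disjoint such paths. For each, take an atom of intensity 1 with units $e=\mathbf 1_{v_0}-\mathbf 1_{v_1}$ and $f=\mathbf 1_{v_2}-\mathbf 1_{v_3}$, labeled 1 and 2. Then $e^TAf=-1/d_0$, and both levels can be taken as $\max\{V,1\}$. A diagonal $U$ with entries $-\min\{\tau,n^{-1/2}\}$ shows that $\Gamma\ge cn\min\{\tau,n^{-1/2}\}$. Theorem 1 gives the upper bound.

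Lemma 7 with $P=P'=0$ gives $\mathfrak r\ge cn^{-1/2}$. For the other term, let $\delta\le1$ and define $u\ge0$ by $\cosh2u=\exp(2\delta/d_0)$, so that $u^2\le C\delta$. As functions of two spins,
$$\exp(\delta x_ix_j/d_0)\propto\cosh(u(x_i+x_j)).$$
Expanding the product over edges shows that $\mathbb P_{\delta,0}$ is exactly a mixture of laws $\mathbb P_{0,h}$ with $h_i=u\sum_{j\sim i}\xi_{ij}$ and $\xi_{ij}=\xi_{ji}=\pm1$. These fields satisfy $\|h\|_\infty\le C\sqrt\delta$ and $h^TLh\le Cn\delta$. For $\delta=c\min\{1,V/n\}$ they all lie in $\mathcal H$, so $\mathfrak r\ge\delta/2$. ∎

**Proof of Corollary 2.** Let $k=\lceil\alpha\rceil$. The coefficients of $\prod_{i=0}^{k-1}(1-z^{2^i})$ form the Prouhet–Thue–Morse sequence of $2^k$ signs. This sequence annihilates polynomials of degree less than $k$, because the product has a zero of order $k$ at $z=1$. Placed on consecutive nodes of a lattice line, it gives a unit with $|e^Th|\le Cn^{-\alpha/D}$, by Taylor's theorem.

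Form $cn$ disjoint atoms of intensity 1, each consisting of two such units placed end to end and labeled 1 and 2. Exactly one edge joins the two units, so $|e^TAf|=1/(2D)$. Both levels can be taken as $\max\{1,n^{1-2\alpha/D}\}$, and the upper bound follows as in Corollary 1.

The lower bound $cn^{-1/2}$ above uses only $h=0$. With $\delta=cn^{-2\alpha/D}$, the fields in the mixture above are bounded by a small multiple of $n^{-\alpha/D}$. Any such field is interpolated by disjoint smooth bumps of width $n^{-1/D}$ whose sum has Hölder norm at most 1. ∎

**Proof of Corollary 3.** Here $\|A\|_F^2=n/d$. Apply Lemma 7 once with $Z=\delta A$, and once with $P,P'$ the positive and negative parts of $\delta A$. In the second case,
$$\operatorname{tr}L(P+P')\le2d\,\delta\|A\|_*\le2\delta n\sqrt d .$$
These two choices give the lower bound.

For the upper bound, let $W=A-(\mathbf 1\mathbf 1^T-I)/(n-1)$, where $\mathbf 1$ is the all-ones vector. The matrix $W$ has zero diagonal, $W\mathbf 1=0$, $\|W\|\le C/\sqrt d$, and
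$$\langle W,\hat A\rangle=\|W\|_F^2=\frac nd-\frac n{n-1}\in\Big[\frac n{2d},\frac nd\Big].$$
Take $s=\max\{1,V/d\}$. The eigenvalues of $R_s$ on $\mathbf 1^\perp$ are then at least $c$. Let $R_s^+$ be its pseudoinverse. Using a multiple of $R_s^+WR_s^+$ in (1) gives
$$\|R_s\hat AR_s\|_{(1/s)}\ge\frac{c\,n/d}{\sqrt{n/d}+s/\sqrt d}\ge\frac c{\sqrt{d/n}+\varepsilon^2\sqrt d}.$$
By Lemma 6(a), some design has $\Gamma+1$ at least a constant multiple of the right side. Theorem 1 finishes the proof if $\Gamma\ge1$, and $\mathfrak r\le b$ does otherwise. ∎
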